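\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{\indent{\sc Theorem}}
\newtheorem{prop}{\indent{\sc Proposition}}
\newtheorem{lem}{\indent{\sc Lemma}}
\newtheorem{rmk}{\indent{\sc Remark}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\textbf{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Robust Adaptive MCMC rounds and samples every log-concave density in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
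An Adaptive Markov Chain Monte Carlo (AMCMC) algorithm tunes its proposal while it runs. We study the rule that stretches a Gaussian proposal along the last proposed direction after an acceptance and shrinks it after a rejection. On the line this is the algorithm of Basak and Biswas, and on convex bodies it is Vihola's robust adaptive Metropolis algorithm. We prove that it samples every log-concave density, from any interior starting point, in a number of steps polynomial in the dimension, the inverse accuracy and the \emph{logarithm} of the conditioning of the problem. In the same time it learns the covariance of the target up to a factor polynomial in the dimension. No smoothness, warm start or truncation is needed, and the algorithm is given no bounds on the target.
\end{abstract}

\section{Introduction}

Markov Chain Monte Carlo (MCMC) is the standard way of sampling a density $\psi$ on $\R^d$ whose normalizing constant is unknown. The random walk Metropolis algorithm proposes to move from $x$ to $y=x+SZ$, with $Z$ standard Normal, and accepts with probability $\min\{1,\psi(y)/\psi(x)\}$. Its speed depends on the matrix $S$. For product targets in high dimension, Roberts, Gelman and Gilks \cite{RGG} showed that the best scale can be recognized from the acceptance rate. Following Haario, Saksman and Tamminen \cite{HST}, it has become usual to learn $S$ during the run.

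Basak and Biswas \cite{BB} considered a particularly simple rule. At step $n$ the logarithm of the scale changes by $(\xi_n-q)/\sqrt n$, where $\xi_n$ indicates an acceptance. They wanted to know whether the resulting chain reaches its target and how it compares with standard MCMC, and they derived a Langevin type limit as a tool for these questions. They also mentioned, without pursuing it, the possibility of tuning different directions differently. The robust adaptive Metropolis algorithm of Vihola \cite{V12} does this in an affine invariant way.

The convergence theory of such rules is mostly qualitative; see \cite{RR,LaV}. For a single unconstrained scale, Vihola \cite{V11} proved a law of large numbers when $q<1/2$ and the target has either a smooth compact support or regular super-exponential tails. Andrieu, Tadi\'c and Vihola \cite{ATV} obtained recurrence from compound Lyapunov functions. For the matrix rule, \cite{V12} proves a law of large numbers on the event that the eigenvalues stay away from $0$ and $\infty$, and leaves the probability of this event open. Finite time bounds for first learning and then applying a preconditioner are given in \cite{HMN}.

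General log-concave densities can be sampled in polynomial time, but by algorithms designed for the purpose. These use separate rounding phases and bounds supplied in advance \cite{KLS97,LV07,LPST}. Some walks mix from a cold start \cite{LV06,NRS}, in a time polynomial in the aspect ratio rather than its logarithm.

In this paper we show that the acceptance driven rule does all of this work by itself. It leaves corners and tails, rounds the target and samples it, in polynomial time, for every log-concave target. Every acceptance rate $q\in(0,1)$ and every gain $n^{-\beta}$ with $0<\beta<1$ is allowed, including the gain $1/\sqrt n$ of \cite{BB}. From starting points of the same kind, standard MCMC can take exponential time whatever fixed $S$ is used.

Section \ref{defn} defines the algorithm and Section \ref{setup} fixes the time scales. Section \ref{main} states the Theorem and reduces it to two Propositions. Sections \ref{drift}--\ref{entropy} contain the estimates from which these are proved in Sections \ref{stab} and \ref{conv}. Section \ref{concl} concludes.

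\section{Definition of the algorithm}\label{defn}

Let $\pi$ be a probability measure on $\R^d$ with log-concave density $\psi$ and covariance matrix $\Sigma$. Fix $q,\beta\in(0,1)$, and let $h(t)=t$ or $h(t)=\frac12\log(1+t)$.

\medskip\textbf{Algorithm 1:}
\begin{enumerate}
\item Take $X_0$ in the interior of the support and an invertible matrix $S_0$. Set $k=1$.
\item Draw $Z_k\sim N(0,I)$. Put $Y_k=X_{k-1}+S_{k-1}Z_k$ and $u_k=Z_k/|Z_k|$.
\item With probability $\min\{1,\psi(Y_k)/\psi(X_{k-1})\}$ put $X_k=Y_k$, $\xi_k=1$. Otherwise put $X_k=X_{k-1}$, $\xi_k=0$.
\item Put $S_k=S_{k-1}\Gamma_k$, where $\Gamma_k=\exp(\eta_ku_ku_k^T)$ and $\eta_k=h(k^{-\beta}(\xi_k-q))$.
\item Increase $k$ by one and return to step 2.
\end{enumerate}

A step costs one evaluation of $\psi$ and $O(d^2)$ operations. For $d=1$, $\beta=1/2$ and $h(t)=t$ this is Algorithm 1$'$ of \cite{BB}. The second choice of $h$ gives the update of \cite{V12} with the acceptance indicator in place of the acceptance probability. The two are equal for uniform targets. With $\gamma_k=h'(0)k^{-\beta}$, both choices satisfy $\eta_k=\gamma_k(\xi_k-q)+O(\gamma_k^2)$. We write $W_k=(X_k,S_k)$.

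We say that the start has \emph{size at most} $K\ge1$ if
\[
\|\Sigma^{-1/2}S_0\|\le e^K,\qquad \|S_0^{-1}\Sigma^{1/2}\|\le e^K,\qquad
\psi(y)\ge e^{-K}\sup\psi\ \text{ whenever }|\Sigma^{-1/2}(y-X_0)|\le e^{-K}.
\]
Every start has finite size. The algorithm does not use $K$.

\section{Set up and time scales}\label{setup}

The algorithm commutes with affine maps, so we take $\pi$ centred with $\Sigma=I$, except where other coordinates are announced. Write $\psi=e^{-U}\sup\psi$ with $U$ convex and lower semicontinuous. We may assume that $U$ is Lipschitz. Indeed, if $U$ is replaced by $\inf_y\{U(y)+j|\cdot-y|\}$ and $j\to\infty$, then the mean and covariance converge, and the law of the first $n$ steps converges in total variation. None of our bounds involves the Lipschitz constant. We have
\begin{equation}\label{iso}
U\le Cd\ \text{ on }B(0,\tfrac19),\qquad |x|\le C(d+U(x)),\qquad \pi(U>t)\le2^de^{-t/2},\qquad \int|\nabla\psi|\le Cd .
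\end{equation}
The first bound is in \cite[Theorem 5.14]{LV07}. For the second, the map $y\mapsto(1-t)y+tx$ with $1/t=2(d+U(x))$ sends $\pi$ to a measure at most $C\pi$ with mean $tx$. The third follows from $\int e^{-U/2}\le2^d\int e^{-U}$. The fourth follows by integrating $|\nabla U|/9\le\ip{x}{\nabla U}+Cd$.

The letters $c,C$ denote positive constants depending at most on $q$ and $\beta$. Fix a large final time $n$. A quantity, or an event with that probability, is \emph{negligible} if it is at most $\exp(-n^c)$. ``With high probability'' (w.h.p.) means outside a negligible event. Put $\Lambda=n^{\delta}$, where $\delta>0$ is small, and assume that $d+K\le\Lambda$. We use parameters
\[
\Lambda\ll L,\qquad P=L^6\ll\Theta\ll1/\sigma_0\ll J\ll N\ll N',
\]
where $x\ll y$ means that $y$ is a sufficiently large fixed power of $x$. These powers depend only on $q$. The letter $Q$ stands for a power of $P$, which may change from line to line but does not depend on the later choices.

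Except in Lemma \ref{crude}, all times $k$ lie in $[n_1,2n]$, where $n_1=n^{(1-\beta)/4}$. We take $\delta$ so small that $1/\gamma_k$ and $k\gamma_k$ exceed a large power of $N'$ at these times. The \emph{duration} of a stretch of steps is the sum of its gains $\gamma_k$. On a stretch of duration at most $4\Theta$ the gains agree up to a factor $1+o(1)$, and we drop their index.

Let $\phi_S$ be the density of $SZ$, and $\phi=\phi_I$. If $\|S^{-1}S'-I\|\le\varepsilon\le\Lambda^{-3}$, then
\begin{equation}\label{comp}
\phi_{S'}(v)=(1+O(\varepsilon\Lambda^2))\,\phi_S(v)\qquad\text{for }|S^{-1}v|\le2\Lambda .
\end{equation}
Call a function $f(x,S)$ \emph{regular} if it is bounded by $\Lambda^C$ and changes by at most $\Lambda^C\varepsilon$ under such a change of $S$. The \emph{frozen} chain is the Metropolis chain in which $S$ is kept fixed. The following is a form of the coupling argument of \cite{RR}.

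\begin{lem}\label{freeze}
Cut a stretch of duration at most $4\Theta$ into windows of $N$ steps, and give each window a weight in $[0,1]$ known at its beginning. Stop when $U(X)$ leaves a given interval. Let $f$ be regular. Suppose that, from the initial state of each window of positive weight, the stopped frozen chain satisfies $\E\sum_{k<N}f\le\varepsilon N$. Then w.h.p.\ all weighted partial sums of $\gamma f(W_k)$, up to the stopping time, are at most $C\Theta\varepsilon+\gamma^{1/4}$.
\end{lem}

\pf Within a window $S$ has relative variation $O(\gamma N)$. Hence the adaptive and frozen chains can be given the same proposals and decisions, except with probability $Cd\gamma N^2$. A window thus contributes at most $C\gamma N(\varepsilon+\Lambda^C\gamma N^2)$ in conditional mean, and at most $\Lambda^C\gamma N$ in absolute value. There are at most $C\Theta/(\gamma N)$ windows. Apply Azuma's inequality. \done

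\section{Main Theorem}\label{main}

\begin{thm}\label{thm}
There are $c,C>0$, depending only on $q$ and $\beta$, with the following property. For every $d$, every log-concave $\pi$ on $\R^d$, every start of size at most $K$ and every $n\ge C(d+K)^C$, Algorithm 1 satisfies
\begin{enumerate}
\item $\|\PP(X_n\in\cdot)-\pi\|_{TV}\le n^{-c}$;
\item with probability at least $1-n^{-c}$, \ $c\,d^{-6}\,\Sigma\preceq S_nS_n^T\preceq C\,\Sigma$.
\end{enumerate}
\end{thm}

For example, let $\pi$ be uniform on a convex body lying between $B(X_0,r)$ and $B(X_0,R)$, and let $S_0=I$. Then accuracy $\varepsilon$ is reached after a number of membership queries polynomial in $d$, $|\log r|$, $|\log R|$ and $1/\varepsilon$.

The Theorem rests on two Propositions, valid for every sufficiently small fixed $\delta$ and all $n$ larger than a constant.

\begin{prop}\label{p1}
W.h.p., $U(X_k)$, $\log\|S_k\|$ and $\log\|S_k^{-1}\|$ are at most $\Theta^3$ for all $k\in[n/2,n]$.
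\end{prop}

\begin{prop}\label{p2}
Suppose that w.h.p.\ these three quantities are at most $\Lambda$ for all $k\in[n/2,n]$. Then both conclusions of Theorem \ref{thm} hold with $1/\Lambda$ in place of $n^{-c}$.
\end{prop}

\textbf{Proof of Theorem \ref{thm}.} We have $\Theta^3=\Lambda^{C_0}$ with $C_0$ depending only on $q$. Choose $\delta$ so that both $\delta$ and $C_0\delta$ are sufficiently small. The assumption on $n$ gives $d+K\le n^\delta$. Apply Proposition \ref{p1} with exponent $\delta$, and then Proposition \ref{p2} with exponent $C_0\delta$. \done

The main difficulty is that the chain might alternate forever between places where it accepts nearly everything and places where it rejects nearly everything. It would then have the correct acceptance frequency and learn nothing. Section \ref{drift} shows that the shape of $S$ improves at a rate governed by $b$, the sensitivity of the acceptance probability to the scale. Section \ref{entropy} shows that the same $b$ bounds the entropy produced by the adaptation, and that alternation cannot persist without entropy.

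\section{Drift computations}\label{drift}

\subsection{The proposal matrix}

Fix $(x,S)$. Let $Y=x+SZ$ and $\alpha=\exp(-(U(Y)-U(x))_+)$, and let $\nabla\alpha$ be the gradient in $Y$. By convexity $\alpha$ decreases along rays from $x$. Put
\[
a=\E\alpha,\qquad a^\pm=\E[\alpha;\ \pm(U(Y)-U(x))>0],
\]
\[
b=-\frac{d}{dt}\Big|_{t=0}a(x,e^tS)=-\E\ip{\nabla\alpha}{SZ}=\E[\alpha(d-|Z|^2)] .
\]
Then $0\le b\le da$, and $a=a^++a^-$ if $U(x)>0$. Each of $a$, $1-a$ and $b$ is the integral of a non-negative function against $\phi_S$. So each obeys the multiplicative comparison (\ref{comp}), up to a negligible additive error.

Let $\omega(z)=\int_1^\infty\phi(sz)\,ds/s$. Then $d\cdot\omega$ is a mixture of centred Normal densities, $\nabla\omega=-\phi\,z/|z|^2$, and
\begin{equation}\label{om}
c/(1+|z|^2)\le\omega(z)/\phi(z)\le\min\{2/|z|,\,1/|z|^2\}.
\end{equation}
For bounded Lipschitz $f$ and symmetric $M$, integration by parts gives, with $u=Z/|Z|$,
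\begin{equation}\label{parts}
\int\omega\,\ip{\nabla f}{Mz}\,dz=\E[f(Z)\,u^TMu]-\tr M\int\omega f\,dz .
\end{equation}
Let $\hat a=d\int\omega\alpha\,dz$. Taking $M=I$ gives $\hat a-a=-\int\omega\ip{\nabla\alpha}{Sz}\,dz\ge0$. Let $p_d$ be the density of $|Z|$. The variation of $\alpha$ along a ray is at most one, so for every $r$
\begin{equation}\label{bhat}
b\le C(1+r^2)(\hat a-a)+\sup_{s>r}s\,p_d(s).
\end{equation}

We measure the smallest scale, the mean log scale and the distortion of $S$ by
\[
\sigma=1/\|S^{-1}\|_{HS},\qquad l=d^{-1}\log|\det S|,\qquad \kappa=l-\log\sigma\ge0 .
\]
Take $M=\sigma^2S^{-1}S^{-T}$, which has trace one, and $w=u^TMu$. In one step $\Delta l=\eta/d$ and
\[
\Delta\log\sigma=-\tfrac12\log\big(1+(e^{-2\eta}-1)w\big)=\eta w+O(\gamma^2).
\]
By (\ref{parts}), $\E[\alpha w]=\hat a/d+j$, where $j=\sigma^2\int\omega\ip{\nabla\alpha}{S^{-T}z}\,dz$. Using (\ref{om}) we obtain
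\begin{equation}\label{dr}
\begin{gathered}
\E\Delta\log\sigma=\gamma\Big(\frac{\hat a-q}d+j\Big)+O(\gamma^2),\qquad
\E\Delta\kappa=-\gamma\Big(\frac{\hat a-a}d+j\Big)+O(\gamma^2),\\
|j|\le2\sigma\,\E|\nabla\alpha| .
\end{gathered}
\end{equation}
The functions $a,a^\pm,\hat a,b,j$ are regular.

\subsection{The position}

For a point $p$, Gaussian integration by parts shows that one frozen step satisfies
\begin{equation}\label{vir}
\E\Delta|S^{-1}(X-p)|^2=2\E\ip{\nabla\alpha}{Y-p}+b+da\le2\E\ip{\nabla\alpha}{Y-p}+2da .
\end{equation}
Convexity of $U$ gives
\begin{equation}\label{cvx}
\ip{\nabla\alpha}{Y-p}\le-(U(x)-U(p))\,\alpha\,1\{U(Y)>U(x)\}.
\end{equation}
These two relations control $j$, in the way that Tanaka \cite{Tan} controls the boundary term of a diffusion reflected in a convex set.

\begin{lem}\label{kappa}
Let $\mathcal I$ be an interval of length at most $2P$. Use any affine coordinates in which $U\le\min\mathcal I+2P$ on $B(0,1/9)$. W.h.p., along a stretch of duration at most $4\Theta$ starting at time $s$, and for as long as $U(X_k)\in\mathcal I$ and $|X_k|\le P^2$ for $s\le k<t$,
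\[
\kappa(S_t)-\kappa(S_s)+\Lambda^{-4}\sum_{s\le k<t}\gamma\,b\ \le\ \Theta^{-1}+C\sum_{s\le k<t}\gamma\,a\,1\{\sigma>\sigma_0\}.
\]
\end{lem}

\pf Run the frozen chain from $x$, with $|x|\le P^2$. Let $\tau$ be the smaller of $N$ and the exit time of $U(X)$ from $\mathcal I$. Taking $p=x$ in (\ref{vir}) and (\ref{cvx}) gives $\E|S^{-1}(X_\tau-x)|^2\le CPN$. Optimizing (\ref{cvx}) over $p\in B(0,1/9)$ gives $\ip{\nabla\alpha}{Y}+|\nabla\alpha|/9\le2P$. Hence (\ref{vir}) with $p=0$ yields
\[
\tfrac29\,\E\sum_{k<\tau}|\nabla\alpha|\le|S^{-1}x|^2-\E|S^{-1}X_\tau|^2+CPN\le C|S^{-1}x|\sqrt{PN}+CPN .
\]
Since $\sigma|S^{-1}x|\le P^2$, we get $\E\sum_{k<\tau}|j|\le Q(\sqrt N+\sigma N)$.

By Lemma \ref{freeze}, the windows that start with $\sigma\le2\sigma_0$ contribute at most $\Theta^{-2}$ to $\sum\gamma|j|$. On these windows use (\ref{dr}), together with the consequence $\Lambda^{-4}b\le(\hat a-a)/d+\text{negligible}$ of (\ref{bhat}). On the other windows $\sigma>\sigma_0$, and we use $\E\Delta\kappa\le\gamma a+C\gamma^2$ and $b\le da$. The martingale part of $\kappa$ is w.h.p.\ at most $\gamma^{1/4}$. \done

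\subsection{Crude bounds}

\begin{lem}\label{crude}
W.h.p.\ the following hold up to time $2n$.
\begin{enumerate}
\item[(i)] $|Z_k|\le\Lambda$, $U(X_k)\le U(X_{k-1})+\Lambda$, $U(X_k)\le n^2$ and $\|S_k\|\le e^{2\Lambda}$.
\item[(ii)] At time $0$ and after each acceptance, $U\le U(X_k)+1$ on $X_k+S_kB(0,e^{-3\Lambda})$.
\item[(iii)] Every run of rejections has duration at most $\Lambda^3$, and $\sum a\le\Lambda$ along it.
\end{enumerate}
\end{lem}

\pf A rise of $U$ by more than $\Lambda$ is accepted with probability at most $e^{-\Lambda}$. So $U(X_k)\le n^2$, and $|X_k|\le Cn^2$ by (\ref{iso}). When $\|S\|\ge e^\Lambda$, a proposal falls in this ball with negligible probability. Rejections do not increase $\|S\|$. This proves (i).

The set $D=\{U\le n^2\}$ meets each line in an interval. Hence the probability that $Y\in D$, while one of the points $Y\pm e^{-\Lambda}Se_i$ is not in $D$, is at most $Cde^{-\Lambda}$. Shrinking the convex hull of these points by the factor $n^{-2}$ about $Y$ gives (ii). At time $0$, (ii) follows from the size assumption in the same way.

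Consider a run of rejections from a state $(x,S)$ satisfying (ii). After duration $s$ the matrix is $SG$, and $\E[\|G\|_{HS}^2;\text{ all rejected}]\le de^{-cs/d}$ by comparison with independent uniform directions. By convexity, the next proposal is rejected with probability at most $e^{3\Lambda}\|G\|_{HS}$. This gives the first part of (iii). The second follows from $\prod(1-a)\le\exp(-\sum a)$. \done

These estimates also hold conditionally on the past at an acceptance time up to which (i) and (ii) have held.

\section{The frozen chain}\label{frozen}

In this section $\psi$ is any integrable log-concave function, and in the proofs we take $S=I$. Put $F_S(x,y)=\min\{\psi(x),\psi(y)\}\phi_S(y-x)$. This kernel is symmetric, positive definite and log-concave.

For a convex body $\cC$ let $m_\cC(x)=\int_\cC F_S(x,y)\,dy$, $x\in\cC$. The successive accepted points of the chain with target $\psi1_\cC$ form the \emph{jump chain}, called the speedy walk in \cite{KLS97}. Its kernel $\Pi_\cC(x,dy)=F_S(x,y)\,dy/m_\cC(x)$ is reversible for the normalization $\bar m_\cC$ of $m_\cC$.

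\begin{lem}\label{gap}
If $S^{-1}\cC$ has diameter at most $D$ and $U$ oscillates by at most $2P$ on $\cC$, then $\Pi_\cC$ has spectral gap at least $c(D+P)^{-2}$.
\end{lem}

\pf Consider the probability measures on $\cC$ proportional to $\min\{t,\psi(y)\}\phi(y-x)\,dy$. For fixed $t$ they form an exponential family in $x$, with covariance at most $I$ by the Brascamp--Lieb inequality. Changing $t$ to $t'$ moves the measure by at most $|\log(t'/t)|$ in total variation. With Pinsker's inequality this gives
\[
\|\Pi_\cC(x,\cdot)-\Pi_\cC(x',\cdot)\|_{TV}\le|x-x'|+|U(x)-U(x')|\le(D+2P)\,d_\cC(x,x').
\]
Here $d_\cC(x,x')=|x-x'||p-p'|/(|p-x||x'-p'|)$ is the cross-ratio on the chord $p,x,x',p'$, and the last step uses convexity of $U$ on the chord.

The measure $\bar m=\bar m_\cC$ is log-concave by Pr\'ekopa's theorem. By \cite[Theorem 2.5]{LV07}, every partition of $\cC$ into $E_1,E_2,E_3$ therefore satisfies $\bar m(E_3)\ge d_\cC(E_1,E_2)\bar m(E_1)\bar m(E_2)$. Given $E\subset\cC$, let $E_1\subset E$ and $E_2\subset E^c$ consist of the points from which the chain changes sides with probability below $1/4$. Then $d_\cC(E_1,E_2)\ge1/(2D+4P)$, and the flow out of $E$ is at least $\bar m(E_3)/8$. If $E_3$ contains half of $E$ or of $E^c$, this flow is at least $c\,\bar m(E)\bar m(E^c)$. Otherwise it is at least $c\,\bar m(E)\bar m(E^c)/(D+P)$. Cheeger's inequality \cite{LS} finishes the proof. \done

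\begin{lem}\label{equil}
Let $\pi$ be any log-concave probability measure with a density, fix $S$, and let $A=\pi(a)$.
\begin{enumerate}
\item[(i)] $\pi(b)\ge cA(1-A)$.
\item[(ii)] If $A\ge A_0$, then $\pi(a<t)\le Ct^c$ for all $t>0$, with constants depending only on $A_0$.
\item[(iii)] For each $\lambda\ge1$ there is an integer $H_\lambda$ such that $A<1/(2\lambda)$ implies $\pi(\min\{1,H_\lambda a\})>\lambda A$.
\end{enumerate}
\end{lem}

\pf (i) The function $\varrho(v)=\int\min\{\psi(x),\psi(x+v)\}\,dx$ is even and log-concave, with $\varrho(0)=1$. We have $A=\E\varrho(Z)$ and $\pi(b)=\E[\varrho(Z)(d-|Z|^2)]$. Since $\varrho(e^tz)\le\varrho(z)^{e^t}$ for $t>0$, we get $\pi(b)\ge\E[\varrho(1-\varrho)]$.

Next let $D$ be a symmetric convex set of Gaussian measure $p$. We claim that $\E[1_D(Z)(d-|Z|^2)]\ge cp(1-p)$. The left side is the derivative of the measure of $e^tD$ at $t=0$. If $D\supset B(0,1/2)$, the claim follows from the Gaussian isoperimetric inequality. Otherwise $D$ lies in a slab of half-width $1/2$. The conditional second moment of $Z$ is then at most $1/4$ in one direction, and at most one in all others by the Brascamp--Lieb inequality. The claim follows again.

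Applied to the level sets of $\varrho$, the claim gives $\pi(b)\ge c\,\E|\varrho(Z)-\varrho(Z')|$ with $Z'$ an independent copy of $Z$. Finally, $A(1-A)\le\E[\varrho(1-\varrho)]+\E|\varrho(Z)-\varrho(Z')|$.

(ii) Let $(X,t)$ have density proportional to $e^{-t}1\{t\ge U(x)\}$, and let $X'=X+Z/\sqrt2$. Put $G(y,t)=\PP(U(y+Z'/\sqrt2)\le t)$ and $G=G(X',t)$. Then $\E[G\mid X]=a(X)$, and $(X',t)$ has density proportional to $e^{-t}G(y,t)$. Let $\tau$ be $-\log G$ plus an independent standard exponential variable. The triple $(X',t,\tau)$ has the log-concave density proportional to $e^{-t-\tau}1\{\tau\ge-\log G(y,t)\}$. So $\tau\ge0$ has a log-concave survival function, and $M(s)=\PP(\tau\le s)$ satisfies
\begin{equation}\label{haz}
\pi(\min\{1,e^sa\})\ge\PP(G>e^{-s})\ge M(s)\ge1-e^{-sM(s_0)/s_0},\qquad s\ge s_0>0 .
\end{equation}
The first step is Jensen's inequality. Also $M(s_0)\ge\frac12\PP(G>2e^{-s_0})$. For $s_0=\log(4/A)$ this is at least $A/4$, and (ii) follows.

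(iii) Suppose that $\pi(\min\{1,Ha\})\le\lambda A$ with $H\ge2\lambda$. Then $\pi(a;a<1/(2\lambda))\le A/2$, so $\E G^2\ge\pi(a^2)\ge A/(4\lambda)$. Hence $\PP(G>1/(8\lambda))\ge A/(8\lambda)$, and $M(s_0)\ge A/(16\lambda)$ for $s_0=\log(16\lambda)$. If $\log H\ge32\lambda^2s_0$, then (\ref{haz}) gives $\lambda A\ge1-e^{-2\lambda A}$. This forces $\lambda A>1/2$. \done

The next lemma says that, when $b$ is small, the outcome of a proposal is predicted by a slowly varying function of the position.

\begin{lem}\label{cut}
Let $\cK$ be a convex body on which $U$ oscillates by at most $2P$, and let $f\ge0$ vanish outside $\cK$. Put
\[
\cT=\int f\psi,\qquad\cB=\int fb\,\psi,\qquad\cD=\iint\big(\sqrt{f(x)}-\sqrt{f(y)}\big)^2F_S(x,y).
\]
For every $R\ge1$ there is $g:\R^d\to[0,1]$ such that
\begin{align}
\int f\,[g(1-a)+(1-g)a]\,\psi&\le C\cB+Q\Big(R^2\cD+\sqrt{\cT(R^2\cD+\cT/R)}\Big),\label{defect}\\
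\iint f(x)(g(x)-g(y))^2F_S(x,y)&\le Q(\cD+\cT/R^2).\label{energy}
\end{align}
\end{lem}

\pf Cut $\cK$ into cells $\cC$ by a uniformly shifted grid of cubes of side $R$. Let $\sqrt{f_\cC}$ be the $\bar m_\cC$-mean of $\sqrt f$, and $V_\cC=\int(\sqrt f-\sqrt{f_\cC})^2m_\cC$. Lemma \ref{gap} gives $\sum V_\cC\le QR^2\cD$. Let $\mathcal O$ be the integral of $f(x)F(x,y)$ over the pairs with $y$ outside the cell of $x$. Its mean over the shift is at most $\cD+d\cT/R$.

Let $|m_\cC|=\int m_\cC$, and let $A_\cC=|m_\cC|/\int_\cC\psi$ be the mean acceptance rate for the target $\psi1_\cC$. Fix a Lipschitz $\vartheta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. Set $g=\vartheta(f/f_\cC)$ on the cells with $A_\cC\ge1/2$ and $f_\cC>0$, and $g=0$ elsewhere.

On cells of the first kind,
\[
\int_\cC fg(1-a)\psi\le8f_\cC|m_\cC|(1-A_\cC),\qquad\int_\cC f(1-g)\,m_\cC\le CV_\cC .
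\]
On the others, $\int fm_\cC=f_\cC|m_\cC|+V_\cC\le2f_\cC|m_\cC|(1-A_\cC)+V_\cC$. Write $\varpi=d-|x-y|^2$. By Lemma \ref{equil}(i) in each cell, the left side of (\ref{defect}) is at most
\[
\mathcal O+C\sum_\cC V_\cC+C\sum_\cC f_\cC\iint_{\cC\times\cC}F\varpi .
\]
Acceptance within a cell decreases along rays, so $\iint_{\cC\times\cC}F\varpi^2\le Cd^2|m_\cC|$. By Cauchy--Schwarz, replacing $f_\cC$ by $f(x)$ in the last sum therefore costs at most $Cd(\cT\sum V_\cC)^{1/2}$. The resulting sum differs from $\cB$ by at most $Cd(\cT\mathcal O)^{1/2}$. Now average $g$ over the shift. Since (\ref{defect}) is affine in $g$, it follows.

For each shift, $f(x)(g(x)-g(y))^2\le C(\sqrt{f(x)}-\sqrt{f(y)})^2$ if $x,y$ share a cell or $y\notin\cK$. Two points are separated by the grid with probability at most $|x-y|_1/R$. So the averaged $g$ satisfies
\[
f(x)(g(x)-g(y))^2\le C\big(\sqrt{f(x)}-\sqrt{f(y)}\big)^2+2f(x)|x-y|_1^2/R^2,
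\]
which gives (\ref{energy}). \done

\section{Entropy production}\label{entropy}

Passing from an entropy bound to local equilibrium is the method of Guo, Papanicolaou and Varadhan \cite{GPV}. We apply it to the pair $(X,S)$.

\subsection{An almost invariant measure}

Condition on the state at some time, and choose coordinates in which it is $(0,I)$. In this section steps are counted from that time. Let $dS$ be Lebesgue measure divided by $|\det S|^d$, which is a two-sided Haar measure on $GL(d)$. Normalize $\psi=e^{U(0)-U}$, and put $\mu(dx,dS)=\psi(x)\,dx\,dS$. Let $\Pi_k$ be the kernel of the $k$-th step, and let $\eta^+>0>\eta^-$ be the two values of $\eta_k$.

For fixed $z$, the map $S\mapsto S'=S\exp(\eta uu^T)$ preserves $dS$, and $Sz=e^{-\eta}S'z$. So the accepted part of $\mu(dw)\Pi_k(w,dw')$ has the two expressions
\begin{equation}\label{rev}
F_S(x,y)\,dx\,dy\,dS=F_{e^{-\eta^+}S'}(x,y)\,dx\,dy\,dS' .
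\end{equation}
Treating rejections in the same way gives $\mu\Pi_k=r_k\mu$, where
\begin{equation}\label{rk}
r_k(x,S)=1+a(x,e^{-\eta^+}S)-a(x,e^{-\eta^-}S),\qquad1\le r_k\le1+C\gamma b+\text{negligible}.
\end{equation}

To use this we need a density. Replace the initial matrix $I$ by $e^sO$, where $s$ is uniform on $[0,e^{-\Lambda}]$ and $O$ is a uniform orthogonal matrix. If the new chain uses the same displacements and decisions as the old one, its matrices are exactly $e^sS_kO$. Such a coupling fails with probability at most $Cnde^{-\Lambda}$. We therefore make this replacement freely. Let $\tau_0$ be the time of the $(d+1)$-st acceptance.

\begin{lem}\label{dens}
There is a negligible event, determined at time $\tau_0$, with the following property. For all $k$ and $K'\ge1$, the law of $W_k$, restricted to the complement of this event and to
\[
\tau_0\le k,\qquad U(X_{\tau_0})\le U(0)+K',\qquad\max_{i\le\tau_0}\log\|S_i^{-1}\|\le K',\qquad\sum_{i\le k}\gamma\,b(W_i)\le K',
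\]
is at most $\exp(\Lambda^CK')\,\mu$.
\end{lem}

\pf There are at most $(2n)^{d+1}$ patterns of decisions up to $\tau_0$. For each pattern the $\eta_i$ are deterministic, and the restricted law of the $Z_i$ is dominated by that of independent Normal vectors. We work under the latter law and discard events of probability $Ce^{-\Lambda^3}$. The argument quantifies the smoothing of zonal measures by convolution \cite{Rag}.

Let $B=(\Gamma_1\cdots\Gamma_d)^T(\Gamma_1\cdots\Gamma_d)$ have eigenvalues $\lambda_i$, and put $\Delta=\prod_{i<j}|\lambda_i-\lambda_j|$. Then $p=\Delta^2\prod_{i\le d}|Z_i|^{4d(d-1)}$ is a polynomial in $Z_1,\dots,Z_d$ of degree at most $m=4d^3$. The $\eta_i$ are $cn^{-2}$ apart, so $p\ge e^{-\Lambda^C}$ at the point $Z_i=e_i$. The Hermite expansion and Mehler's formula give $|p(z)|\le\|p\|_2\,e^{C(m+d^2+|z|^2)}$. Hence $\|p\|_2\ge e^{-\Lambda^C}$. The Carbery--Wright inequality \cite{CW} states that $\PP(|p|\le\varepsilon\|p\|_2)\le Cm\varepsilon^{1/m}$. So we may assume that $\Delta\ge e^{-\Lambda^C}$.

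Let $w_i$ be the squared coordinates of $u_{d+1}$ in an eigenbasis of $B$, and let $t=e^{2\eta_{d+1}}-1$. The characteristic polynomial of $\Gamma_{d+1}B\Gamma_{d+1}$ is
\[
\det(z-B)\Big(1-t\sum_i\frac{\lambda_iw_i}{z-\lambda_i}\Big).
\]
Its constant term is fixed. Its other $d-1$ non-leading coefficients are an affine function of $(w_1,\dots,w_{d-1})$, with Jacobian $|t|^{d-1}\Delta$. The vector $w$ has the Dirichlet law with parameters $1/2$. Its density is at most $e^{\Lambda^C}$ once we discard the event $\min w_i<e^{-\Lambda^4}$. The variable $s$ randomizes the constant term. Thus the coefficients of the characteristic polynomial of $S_{d+1}^TS_{d+1}$ have Lebesgue density at most $e^{\Lambda^C}$.

By Weyl's formula, the image of $dS$ in these coordinates has density $c_d|\det S|^{-d-1}$, with $|\log c_d|\le Cd^3$. The law of $S_{d+1}$ is invariant under orthogonal multiplication on both sides. It therefore has Haar density at most $e^{\Lambda^C}$. Multiplication by further independent $\Gamma_i$ preserves this bound.

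Now condition on $s$, $O$ and all the directions. Then $X_{\tau_0}=\sum\xi_i|Z_i|S_{i-1}u_i$, where the radii are independent with density at most one. Consider the first $d$ accepted vectors $S_{i-1}u_i$. The distance of each from the span of the earlier ones is at least $e^{-K'}|\ip{u_i}{v_i}|$, for a unit vector $v_i$ determined by the past. We may assume that each inner product exceeds $e^{-\Lambda^4}$ in absolute value. Then $X_{\tau_0}$ has conditional Lebesgue density at most $e^{d(K'+\Lambda^4)}$. This proves the bound at time $\tau_0$.

After $\tau_0$, weight the paths by $\prod r_i(W_i)^{-1}$. Since $\mu\Pi_i=r_i\mu$, the supremum of the weighted density does not increase. By (\ref{rk}), the weight is at least $e^{-CK'}$ on the stated event. Sum over the values of $\tau_0$. \done

\subsection{Dissipation}

\begin{lem}\label{diss}
Let $W_k$ be any Markov chain whose kernels satisfy $\mu\Pi_k=r_k\mu$ with $1\le r_k\le2$. Let $\tau_0\ge1$ and $\tau\le T\le e^Q$ be stopping times. Suppose that the law of $W_k$ on $\{\tau_0\le k<\tau\}$ has $\mu$-density $f_k\le e^Q$. Suppose also that some $V\ge0$ satisfies $\int e^{-V}d\mu\le e^Q$ and $\E\max_{k\le\tau}V(W_k)\le1$. Then
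\[
\sum_k\iint\big(\sqrt{f_{k-1}(w)}-\sqrt{f_k(w')}\big)^2\mu(dw)\Pi_k(w,dw')\le CQ+2\sum_k\int(r_k-1)f_k\,d\mu .
\]
\end{lem}

\pf Let $f_k'$ be the density of $(f_{k-1}\mu)\Pi_k$. Then $f_k=f_k'-o_k+i_k$, where the outgoing densities $o_k\le f_k'$ and the incoming densities $i_k$ each have total mass at most one when summed over $k$. Put $H(f)=\int f\log(f/(6e^Q))\,d\mu$. From $(\sqrt s-\sqrt t)^2\le s\log(s/t)-s+t$, the $k$-th term with $f_k'$ in place of $f_k$ is at most
\[
H(f_{k-1})-H(f_k')+\int(r_k-1)f_k'\,d\mu .
\]
The integrand of $H$ is superadditive, and it is decreasing on $[0,2e^Q]$. So $H(f_k)\le H(f_k')-H(o_k)$. Since $f_0=f_T=0$, the entropy terms sum to at most $-\sum H(o_k)$. This is at most $CQ$, by the inequality $o\log(t/o)\le t$ with $t=e^{-V-2Q}$. Replacing $f_k'$ by $f_k$ costs a factor $2$ and an additive constant. \done

In both applications we stop when $U(X)$ leaves an interval $\mathcal I$ of length at most $2P$. We then replace $U$ by $\max\{U,\min\mathcal I\}$ in $\mu$ and $F_S$. This changes no transition before the stopping time, and Lemma \ref{cut} applies with $\cK=\{U\le\max\mathcal I\}$.

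\begin{lem}\label{loceq}
From any state, the frozen chain stopped in this way satisfies
\[
\Big|\E\sum_{k<N}(a^--a^+)\Big|\le Q\sqrt N,\qquad\E\sum_{k<N}\big(\min\{a,1-a\}-Cb\big)\le QN^{7/8}.
\]
\end{lem}

\pf Take the state to be $(0,I)$. The steps up to the first acceptance contribute at most one to either expectation. Apply Lemma \ref{diss} from that acceptance on, with $\mu=\psi\,dx$, $r_k=1$ and $V=|x|/(Nd)$. Here $f_k\le N$. By convexity, $f=\sum f_k$ has $\cD\le Q$, and $\cT\le N$. The first sum integrates a bounded antisymmetric function against $f(x)F(x,y)$, so it is at most $C\sqrt{\cD\cT}$. The second bound follows from (\ref{defect}) with $R=N^{1/4}$. \done

\subsection{No persistent alternation}

\begin{prop}\label{p3}
Start from any state, in coordinates in which it is $(0,I)$. The probability that
\[
|U(X_k)-U(0)|\le P,\qquad\log\|S_k^{\pm1}\|\le P,\qquad\sum_{i\le k}\gamma\,b(W_i)\le P
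\]
hold throughout a stretch of duration $\Theta$ is at most $Q\Theta^{-1/4}$.
\end{prop}

\pf Let $T\asymp\Theta/\gamma$ be the number of steps. Randomize the initial matrix as above, and relax the last two bounds to $2P$. Let $\tau$ be the smaller of $T$ and the first violation. On the exceptional event of Lemma \ref{dens}, stop at $\tau_0$ if this is earlier. Then $f_k\le e^Q$. Take $V=e^{-3P}|x|$ when $\log\|S^{\pm1}\|\le2P+1$, and $V=\infty$ otherwise. By (\ref{rk}), the sum in Lemma \ref{diss} is at most $Q$. Put $f=\sum f_k$.

\emph{Smoothing in $S$.} Let $\chi_S(\bar S)$ be the Haar density of $\bar S=S(I+E)$, where the entries of $E$ are independent with density proportional to $\cos^2(\pi\Lambda^5t/2)$ on $|t|\le\Lambda^{-5}$. For consecutive matrices $S,S'$ we have $\|\sqrt{\chi_S}-\sqrt{\chi_{S'}}\|_2\le\Lambda^C\gamma$. Define
\[
\bar f(x,\bar S)=\int f(x,S)\chi_S(\bar S)\,dS,\qquad
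\Phi_\rho(x,y,\bar S)=\int f(x,S)F_S(x,y)\chi_S(\bar S)\,\rho\,dS .
\]
Here the weight $\rho$ is either $1$ or $1\{|\bar S^{-1}v|\le\Lambda\}\phi_{\bar S}(v)/\phi_S(v)$, with $v=y-x$. By (\ref{comp}), $\rho\le2$ on the relevant set, and $\rho$ changes by a factor $1+O(\gamma\Lambda^2)$ when $S$ is replaced by $S'$. We claim that
\begin{equation}\label{sym}
\iiint\Big(\sqrt{\Phi_\rho(x,y,\bar S)}-\sqrt{\Phi_\rho(y,x,\bar S)}\Big)^2\le Q .
\end{equation}
To see this, multiply the measure (\ref{rev}) by $f_{k-1}(x,S)\chi_S\rho$. Replacing $f_{k-1}(x,S)$ by $f_k(y,S')$ costs at most $Q$ in squared Hellinger distance, summed over $k$, by Lemma \ref{diss}. Next replace $S$ by $S'$ in $\chi_S\rho$, and $e^{-\eta^+}S'$ by $S'$ on the right of (\ref{rev}). This costs at most $\Lambda^C\gamma^2T\le1$. Summing over $k$ and integrating out the matrix does not increase the distance, and gives (\ref{sym}).

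Apply Lemma \ref{cut} to $\bar f(\cdot,\bar S)$, with matrix $\bar S$ and $R=\gamma^{-1/2}$. Call the resulting function $g_{\bar S}$; its construction is measurable in $\bar S$. The second choice of $\rho$ in (\ref{sym}) gives $\int\cD\,d\bar S\le Q$. Also $\int\cT\,d\bar S\le T$ and $\int\cB\,d\bar S\le CP/\gamma$. Integrate (\ref{defect}) and (\ref{energy}) over $\bar S$, and return from $\bar S$ to $S$ by (\ref{comp}). With sums over $\tau_0\le k<\tau$, this gives
\begin{align}
\E\sum\int\big(g_{\bar S}(X_{k+1})-g_{\bar S}(X_k)\big)^2\chi_{S_k}\,d\bar S&\le Q\Theta,\label{en2}\\
\E\sum\int\big(g_{\bar S}(X_{k+1})-\xi_{k+1}\big)^2\chi_{S_k}\,d\bar S&\le QT/\sqrt\Theta .\label{de2}
\end{align}
In (\ref{de2}) we used (\ref{en2}) to pass from $X_k$ to $X_{k+1}$.

\emph{A bounded function that keeps growing.} Let
\[
G(x,S)=\int g_{\bar S}(x)\log|\det\bar S|\,\chi_S(\bar S)\,d\bar S .
\]
Up to time $\tau$ we have $|G|\le Q$. In each step, change first $X$ and then $S$. The expected sum of the $X$-increments is
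\[
\iiint\Phi_1(x,y,\bar S)\,(g_{\bar S}(y)-g_{\bar S}(x))\log|\det\bar S| .
\]
By antisymmetry, (\ref{sym}) and (\ref{en2}), its absolute value is at most $Q\sqrt\Theta$. The $S$-increment equals
\[
\xi_{k+1}\eta_{k+1}+\int(g_{\bar S}(X_{k+1})-\xi_{k+1})\log|\det\bar S|\,(\chi_{S_{k+1}}-\chi_{S_k})\,d\bar S,
\]
because $\int\log|\det\bar S|\,\chi_S\,d\bar S-\log|\det S|$ is constant. By Cauchy--Schwarz and (\ref{de2}), the integrals contribute at most $Q\gamma T\Theta^{-1/4}+Q\gamma^2T$ in total. We conclude that $\E\sum\gamma\,\xi_{k+1}\le Q\Theta^{3/4}$.

On the event of the Proposition, however, $\log|\det S|$ changes by at most $Q$. Hence $\sum\gamma\,\xi_{k+1}\ge q\Theta/2$ there, since only $d+1$ acceptances occur up to $\tau_0$. Markov's inequality completes the proof. \done

\section{Stability}\label{stab}

We prove Proposition \ref{p1}. The idea of combining Lyapunov functions for the state and for the parameter is taken from \cite{ATV}.

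For $t\ge P$ let $\cK_t=\{U\le t\}$. The \emph{level $t$ coordinates} are those in which the uniform law on $\cK_t$ is isotropic. In them $B(0,1)\subset\cK_t\subset B(0,d+1)$ \cite{KLS95}. By (\ref{iso}), for $t\le n^2$ they distort lengths by at most a power of $n$. Let $\kappa_t$ be $\kappa$ computed in these coordinates. For $t<t'$ we have $\cK_t\subset\cK_{t'}\subset(t'/t)\cK_t$, where the dilation is about a minimizer of $U$. So the two covariances agree within a factor $(t'/t)^{d+2}$, and
\begin{equation}\label{level}
|\kappa_t-\kappa_{t'}|\le(d+2)|t-t'|/P .
\end{equation}
With $l$ computed in the coordinates of Section \ref{setup}, define
\[
\cV(x,S)=L^3\kappa_{\max\{U(x),P\}}(S)+3U(x)-l(S).
\]

We divide time into \emph{episodes}, each beginning and ending with an acceptance. The first begins at the first acceptance after $n_1$. If $\cV\le\Theta^2$ at the beginning, the episode ends at the next acceptance. In that case $\Delta\cV\le\Theta$ by Lemma \ref{crude} and (\ref{level}).

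Suppose now that $\cV>\Theta^2$. Write $\Delta U$ and $\Delta l$ for changes since the beginning of the episode, and let $\varepsilon_0$ be a small constant. The episode ends at the first acceptance at which one of the following holds:
\begin{enumerate}
\item[(a)] $\sum\gamma b\ge\varepsilon_0$;
\item[(b)] $\Delta U\le-L^2$;
\item[(c)] $\Delta l\ge L/2$ and $\Delta U\le\Lambda^2$;
\item[(d)] $\Delta l\ge L$, or the duration exceeds $\Theta$.
\end{enumerate}
It is a \emph{success} if (a), (b) or (c) holds. By Lemma \ref{crude}(iii), w.h.p.\ its duration is at most $2\Theta$ and $\sum\gamma b\le2\varepsilon_0$.

\subsection{The range of an episode}

Use coordinates in which the initial state is $(0,I)$. Put $\theta_k=|\det S_k|^{1/d}=e^{\Delta l}$ and $\hat S_k=S_k/\theta_k$. We claim that w.h.p., throughout the episode,
\begin{equation}\label{range}
\sum\gamma\min\{a,1-a\}\le C\varepsilon_0,\qquad\|\hat S_k-I\|\le\tfrac12,\qquad\Delta U\le L^2,\qquad\Delta l\ge-2L^2-1 .
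\end{equation}
We argue up to the first violation. The first bound follows from Lemmas \ref{loceq} and \ref{freeze}, with $\mathcal I=[U(0)-L^2,U(0)+L^2]$.

The increment of $\hat S$ is $\eta\hat S(uu^T-I/d)+O(\gamma^2)$. Since $uu^T-I/d$ has mean zero,
\begin{equation}\label{traceless}
\|\E[(\xi-q)(uu^T-I/d)]\|\le\min\{a,1-a\}.
\end{equation}
Azuma's inequality now gives the second bound, if $\varepsilon_0$ is small.

Up to $\tau_0$ the last two bounds follow from Lemma \ref{crude}, which also allows us to take $K'=\Lambda^5$ in Lemma \ref{dens}. So from $\tau_0$ on, the law of $W_k$ is at most $e^L\mu$ outside a negligible event. Moreover $|X_k|\le e^{2L}$, and $S_k$ lies in a fixed set of Haar measure at most $e^L$. Hence $\Delta U>L^2$ has probability at most $e^{CdL-L^2}$ at each step.

For the last bound let $\psi'=\min\{\psi,e^{L^2}\}$. This function is unimodal on each line, so
\[
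\int_{|x|\le e^{2L}}(\psi'(x)-\psi'(x+v))_+\,dx\le|v|\,e^{L^2+CdL}.
\]
A rejection while $\theta_k\le e^{-2L^2}$ therefore has probability at most $e^{CdL-L^2}$. Only rejections decrease $\theta$, so (\ref{range}) is proved.

\subsection{A success decreases $\cV$}

Let $U_0$ be the initial value of $U(X)$, and use level $t$ coordinates with $t=\max\{U_0,P\}$. During the episode $X\in\cK_{2t}$, so $|X|\le Cd$. Thus Lemma \ref{kappa} applies with the interval $\mathcal I$ above. We bound its last term.

Suppose first that $U_0\le P$. If $\sigma>\sigma_0$ at some time in the episode, then by (\ref{range}) we had $\log\sigma\ge-2L$ at the beginning. With Lemma \ref{crude}(i) this gives $\cV\le Q<\Theta^2$, which is excluded. So the term vanishes.

Suppose next that $U_0>P$, so that $U(X)\ge4d$. Take for $p$ a minimizer of $U$ in (\ref{vir}) and (\ref{cvx}). The drift of $|S^{-1}(X-p)|^2$ is at most
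\[
2da-8da^+=-2da+4d(a^--a^+).
\]
By Lemma \ref{loceq}, a frozen window with $\sigma\ge\sigma_0/2$ has $\E\sum a\le Q/\sigma_0^2+Q\sqrt N$. By Lemma \ref{freeze} the term is w.h.p.\ at most $1/\Theta$.

In both cases, using (\ref{level}),
\[
\Delta\cV\le1-L^3\Lambda^{-4}\sum\gamma b+3\Delta U+|\Delta U|/L^2-\Delta l .
\]
By (\ref{range}) this is always at most $6L^2$, and it is at most $-1$ in each of the cases (a), (b), (c).

\subsection{Failure is unlikely}

By (\ref{range}) and Proposition \ref{p3}, the duration exceeds $\Theta$ without a success with probability at most $Q\Theta^{-1/4}$. It remains to rule out a climb of $\Delta l$ to $L$ with $\Delta U$ staying large.

In the coordinates of (\ref{range}) let $D_k=\theta_k^2|S_k^{-1}X_k|^2$. With $\zeta=S_k^{-1}X_k$,
\[
D_{k+1}=\theta_k^2\,\big|e^{-\eta(uu^T-I/d)}(\zeta+\xi Z)\big|^2 .
\]
Expand the exponential. Use (\ref{vir}) and (\ref{cvx}) with $p=0$, then (\ref{traceless}), and finally $2\gamma\xi|\zeta||Z|\le\gamma^2|\zeta|^2+\xi|Z|^2$ and $\E[\xi|Z|^2]\le da$. This gives
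\[
\E[D_{k+1}\mid W_k]\le(1+\rho_k)D_k+\theta_k^2\,(Cda-2a^+\Delta U),\qquad\rho_k=C\gamma(\min\{a,1-a\}+\gamma).
\]
Let $M_k=\theta_k^2e^{-2L}\prod_{i\le k}(1+\rho_i)^{-1}\le1$. Stop at the end of the episode or at a violation of (\ref{range}). Since $D_0=0$ and $D_k\ge0$, we get $\E\sum M_k(Cda-2a^+\Delta U)\ge0$.

The steps with $\theta_k<e^{L/2}$ contribute a negligible amount. At any other step, (c) failed at the preceding acceptance, so $\Delta U>\Lambda^2$. The bracket is then at most $-a+\Lambda^2(a^--a^+)$. The weights $M_k$ vary by $O(\gamma N)$ within a window. Lemmas \ref{loceq} and \ref{freeze} therefore give
\[
\E\sum\gamma M_k\,a\le C\Lambda^2\big(Q\Theta N^{-1/2}+\gamma^{1/5}\big)\le\Theta^{-1}.
\]
If $\Delta l$ reaches $L$, then $\sum\gamma M_k\xi_{k+1}\ge c$, on account of the climb from $L-1$ to $L$. So this has probability at most $C/\Theta$. Altogether an episode fails with conditional probability at most $L^{-3}$.

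\subsection{Proof of Proposition \ref{p1}}

Kill the process at the first of the negligible events above. Let $\cV_i$ be the value of $\cV$ after $i$ episodes, and $\lambda=L^{-2}$. When $\cV_i>\Theta^2$, the conditional mean of $e^{\lambda\Delta\cV}$ is at most $e^{-\lambda}+e^6L^{-3}\le1-\lambda/4$. Lemma \ref{crude} gives $\cV_0\le\Lambda^Cn_1$. Therefore
\[
\E e^{\lambda\cV_i}\le e^{\lambda(\Lambda^Cn_1-i/4)}+4\lambda^{-1}e^{2\lambda\Theta^2}.
\]
So w.h.p.\ $\cV_i\le3\Theta^2$ for all episodes with $i\ge4\Lambda^Cn_1$ that begin before $n$. The earlier episodes have total duration at most $8\Theta\Lambda^Cn_1=o(n^{1-\beta})$, and so they end before $n/2$.

Since $\kappa_t\ge0$ and $l\le2\Lambda$, the bound on $\cV_i$ shows that $U$, $\kappa_t$ and $-l$ are at most $C\Theta^2$. As $-\log\sigma=\kappa-l$, the same holds for $\log\|S^{-1}\|$. Within an episode, $U$ and $\log\|S^{\pm1}\|$ increase by at most $C\Theta$. \done

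\section{Convergence}\label{conv}

We prove Proposition \ref{p2}, in the coordinates of Section \ref{setup}. We work on the last stretch of duration $3\Theta$ before $n$, which has $T\le C\Theta/\gamma$ steps. We stop if the assumed bounds fail or some $|Z_k|>\Lambda$; this is a negligible event.

Let $\cK=\{U\le P\}$, whose complement has negligible $\pi$-measure. The \emph{restricted} chain is the frozen chain for $\pi(\cdot\mid\cK)$. Until we stop, the coupling in the proof of Lemma \ref{freeze} applies to it as well.

Suppose that $\sigma(S)\ge\sigma_0^2$ and $\|S\|\le e^\Lambda$. By (\ref{iso}) and convexity, $\cK\cap B(x,\sigma_0^2)$ has volume at least $e^{-Q}$ for each $x\in\cK$. It follows that $\Pi_\cK(x,\cdot)\le e^Q\bar m_\cK$. Lemma \ref{gap} gives a spectral gap of at least $c\sigma_0^4/P^2$. By the choice of $J$, this gap exceeds $1/J$ and
\begin{equation}\label{unif}
\Pi_\cK^J(x,\cdot)\le2\bar m_\cK\qquad\text{for all }x\in\cK .
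\end{equation}

Write $A(S)=\pi(a)$ and $\hat A(S)=\pi(\hat a)\ge A(S)$. The ratio $d\cdot\omega/\phi$ has bounded second moment under $\phi$. For $d\ge5$ this follows from (\ref{om}), and for smaller $d$ it holds because the singularity at $0$ is logarithmic. So $A\ge c\hat A^2$. Also $\varrho(v)\le4/|v|^2$ by Chebyshev's inequality, and hence $A\le C/\|S\|$.

\subsection{Reaching a good window}

Put $q'=q^2/20$, $\lambda=16/q'$ and $c_1=1/(8\lambda)$. A window of $N$ steps is \emph{good} if it starts with $\sigma\ge\sigma_0/4$ and $A\ge c_1$, and contains at least $J$ acceptances. Let $t_0$ be the end of the first good window.

Consider a window starting with $\sigma\ge\sigma_0/4$. We claim that its expected number of acceptances, counted only if it is not good, is at most $q'N$. This is clear if $A\ge c_1$. If $A<c_1$, pass to the restricted chain and truncate its holding times at $H_\lambda$. A truncated holding time has mean at least $\min\{1,H_\lambda a\}/(2a)$. By Lemma \ref{equil}(iii), its mean under $\bar m_\cK$ is at least $\lambda/2$. So $\lceil q'N/4\rceil$ consecutive stationary holding times have a sum with mean at least $2N$ and variance at most $CJN$. By (\ref{unif}) and Chebyshev's inequality, $q'N/2$ acceptances occur with probability at most $CJ/N$. The claim follows.

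Recall that $\Delta\log\sigma=\gamma(\xi-q)w+O(\gamma^2)$, where $\E w=1/d$ and $\E w^2\le3/d^2$. By Cauchy--Schwarz, the sum over such a window of $(\xi1\{\text{not good}\}-q)w$ has conditional mean at most $-qN/(2d)$. Azuma's inequality shows the following, w.h.p., as long as no good window occurs: $\sigma$ falls below $\sigma_0/4$ within duration $Cd\Lambda$, and then stays below $\sigma_0$.

From then on Lemma \ref{kappa} gives $\sum\gamma b\le C\Lambda^5\le P$. By Proposition \ref{p3}, this lasts for duration $\Theta$ with probability at most $Q\Theta^{-1/4}$. So, except with that probability, $t_0$ occurs within the first two thirds of the duration of the stretch.

\subsection{Long runs of rejections}

Let $\cG=\{S:\sigma\ge\sigma_0^2,\ \hat A\ge c_1/2\}$, and let $t_1$ be the first time after $t_0$ at which $S\notin\cG$. On $\cG$ we have $A\ge c$, $\|S\|\le C$ and $\bar m_\cK\le Ca\pi$. Let $H$ be of the form $2^iN$ and within a factor two of $1/(\gamma J^3)$.

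For $m\le H$, let $E(s,m)$ be the event that $S_s\in\cG$, that the next $J$ acceptances occur within $2Jm$ steps and before we stop, and that the last of them is followed by $m$ rejections. We claim that
\begin{equation}\label{trap}
\PP(E(s,m))\le Cm^{-1-c}.
\end{equation}
During these steps the matrix stays within relative distance $CJ^{-2}$ of $S=S_s$. Put $\varepsilon=C\Lambda^2J^{-2}$. Given the past up to an acceptance at $x$, let $\nu$ be the expected number of proposals from $x$ within the allowed time. By (\ref{comp}), $\nu a(x,S)\le1+\varepsilon$. Again by (\ref{comp}), the next accepted point has density at most $(1+\varepsilon)\nu\alpha\phi_S$. On $\cK$ this is at most $(1+\varepsilon)^2$ times the density of $\Pi_\cK(x,\cdot)$. By (\ref{unif}), the law of the $J$-th accepted point is at most $3\bar m_\cK\le Ca\pi$. Hence $\PP(E(s,m))\le C\pi(ae^{-am/2})$, and Lemma \ref{equil}(ii) gives (\ref{trap}).

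Let $s_0$ be the start of the first good window, let $s_1<s_2<\cdots$ be the later acceptance times, and let $\ell_i=s_{i+1}-s_i$. The first $J$ of these gaps are at most $N$. Fix $k\le n-N'$. Suppose that $t_0\le k<t_1$ and that $(k,k+JN]$ contains fewer than $J$ acceptances. Then some gap $\ell_i>N$ meets this interval, and $s_{i-J}\le k$.

If a gap of index at most $i$ exceeds $H$, the first such gap produces an event $E(s,H)$. Otherwise choose $m=2^rN$ with $m<\ell_i\le2m$. While one of the $J$ preceding gaps exceeds $2m$, move to the latest such gap and update $m$. Each move at least doubles $m$, so we end with an event $E(s,m)$ for which $k-10Jm\le s\le k$. Summing (\ref{trap}) over these possibilities,
\begin{equation}\label{few}
\PP\big(t_0\le k<t_1,\ \text{fewer than $J$ acceptances in }(k,k+JN]\big)\le CTH^{-1-c}+CJN^{-c}\le\Theta^{-5}.
\end{equation}

\subsection{The law at a fixed time}

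Let $\Pi$ be the kernel of the restricted chain for some $S\in\cG$, and let $0\le f\le1$. Since $\Pi$ is a positive operator, $\Pi^tf$ has Dirichlet form at most $1/t$. Split the space according to whether the acceptance probability is below $\varepsilon$. Lemmas \ref{gap} and \ref{equil}(ii) then give
\[
\operatorname{Var}(\Pi^tf)\le\inf_{\varepsilon>0}\,C\big(\varepsilon^c+J/(\varepsilon t)\big)\le C(J/t)^{c'}
\]
for some constant $c'>0$. Let $\tau_J$ be the time of the $J$-th acceptance of the restricted chain. For each $s\le JN$, (\ref{unif}) shows that its law at time $s$ on $\{\tau_J=s\}$ is at most $C\pi$. By reversibility, its distance from equilibrium at time $N'$ is at most
\[
\PP(\tau_J>JN)+CJN(J/N')^{c'/2}.
\]
Couple it with the adaptive chain for $N'$ steps and use (\ref{few}). For every $k\le n-N'$ we obtain
\begin{equation}\label{mix}
\E\Big[\big\|\PP(X_{k+N'}\in\cdot\mid W_k)-\pi\big\|_{TV};\ t_0\le k<t_1\Big]\le\Theta^{-4}.
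\end{equation}

\subsection{The averaged drift}

It remains to show that $S$ stays in $\cG$. Let $M=\E[\varrho(SZ)uu^T]$, so that $\tr M=A$. By (\ref{parts}), one step changes $\hat A$ by $\eta\,(d\,u^TMu-\hat A)+O(\Lambda^C\gamma^2)$. When $X$ has law $\pi$, the drift of $\hat A$ per unit duration is therefore
\begin{equation}\label{m1}
d\tr M^2-qA-\hat A(A-q)\ \ge\ (q-A)(\hat A-A).
\end{equation}
By (\ref{dr}) and (\ref{iso}), the corresponding drift of $\log\sigma$ is at least
\begin{equation}\label{m2}
(\hat A-q)/d-2\sigma\int|\nabla\psi|\ \ge\ (\hat A-q)/d-Cd\sigma .
\end{equation}

For either function, let $y(x,S)$ be the drift and $\bar y(S)$ its $\pi$-mean; $y$ is regular. In the partial sums of $\gamma(y(W_k)-\bar y(S_k))$ over $t_0\le k<\min\{t_1,n\}$, replace $X_k$ by $X_{k+N'}$, omitting terms with $k>n-N'$. This costs at most $\Lambda^C\gamma N'\Theta$. By (\ref{mix}), the conditional means at time $k$ contribute at most $\Lambda^C\Theta^{-3}$ in expectation. What remains splits into $N'$ martingales, whose maxima have total expectation at most $\Lambda^CN'\sqrt{\gamma\Theta}$. The one-step martingale parts obey the same bound. So, except with probability $1/\Theta$, all increments of $\hat A$ and $\log\sigma$ in this period agree with the sums of their averaged drifts to within $1/\Theta$. We work on this event.

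Lemma \ref{equil}(i) and (\ref{bhat}) with $r^2=Cd$ give an $\varepsilon=c/d<(1-q)/2$ such that
\[
c_1/2\le\hat A\le q+\varepsilon\quad\Longrightarrow\quad\hat A-A\ge2\varepsilon .
\]
In this range $q-A\ge\varepsilon$, and the drift (\ref{m1}) is at least $2\varepsilon(q-A)\ge2\varepsilon^2$. Hence $\hat A$ stays above $c_1/2$, reaches $q+\varepsilon$ within duration $\varepsilon^{-2}$, and afterwards stays above $q+\varepsilon/2$. In the first of these two stages $\sum\gamma(q-A)\le1/\varepsilon$.

Choose $\sigma_1=c/d^3$ so that $Cd\sigma_1\le\varepsilon/(4d)$ in (\ref{m2}). While $\sigma\le\sigma_1$, the drift of $\log\sigma$ is at least $-(q-A)/d$ in the first stage and at least $\varepsilon/(4d)$ in the second. So in the first stage $\log\sigma$ stays above $\log\sigma_0-C$. In the second stage $\sigma$ reaches $\sigma_1$ within duration $C\Lambda^3$, and then stays above $\sigma_1/2$.

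It follows that, except with probability $Q\Theta^{-1/4}$, we have $t_0\le n-N'$, $t_1>n$ and $\sigma(S_n)\ge\sigma_1/2$. Now (\ref{mix}) with $k=n-N'$ gives the first conclusion of the Theorem. The second holds because the singular values of $S_n$ lie between $\sigma(S_n)$ and $C$. This proves Proposition \ref{p2}. \done

\begin{rmk}\rm
No fixed proposal has the property of Theorem \ref{thm}. Let $\pi$ be uniform on $[0,1]^d$. Consider the $2^d$ points at distance $4^{-d}$ from each of the facets through some vertex; with $S_0=I$ these starts have size $O(d)$. Fix any matrix $S$. If a row of $S$ has norm at most $2^{-d}$, that coordinate moves by at most $m2^{-d}$ in mean during $m$ steps. Otherwise the acceptance probability, averaged over the $2^d$ points, is at most $(d+1)2^{-d}$. In either case, from one of these points the standard chain is at distance at least $1/4$ from $\pi$ for all $m\le2^d/(10(d+1))$.
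\end{rmk}

\begin{rmk}\rm
The term $\sigma\int|\nabla\psi|$ in (\ref{m2}) is the counterpart of the term $\theta|\nabla\log\psi|/\sqrt{2\pi}$ in the drift of $\log\theta$ found in \cite{BB}. Here it governs the smallest scale of the proposal, even when the other scales are not small.
\end{rmk}

\section{Conclusion}\label{concl}

We have shown that one accept or reject decision per step, with the direction proposed, is enough for a continually adapting Metropolis chain to round and sample any log-concave density in polynomial time. The result concerns the discrete algorithm itself. Together with Remark 1 it gives an exponential separation between Adaptive and standard MCMC from a cold start.

Two limitations remain. The exponents that the proof yields are large and we have not computed them, so the bound does not compete with those of purpose-built samplers. Also, for non-uniform targets we do not treat the variant that adapts with the acceptance probability instead of the indicator. The drift computations are the same for it, but (\ref{rk}) and Lemma \ref{dens} use the indicator.

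\end{document}
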